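\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{rem}{Remark}
\def\mb{\mathbf}
\def\mc{\mathcal}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Fb{\overline{F}}
\def\Mb{\overline{M}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{A Percolation Threshold for Signum-Accelerated Allocation on Lattice Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Signum-based dynamics are designed to speed up all-time feasible resource allocation. This paper studies when the speed-up survives random link failures. The setting is continuous time, with smooth strongly convex costs and undirected links redrawn independently in every unit time slot. Convergence time is the time needed to reduce the expected residual by a factor $\varepsilon$ from the worst initial state. For every network and every continuous, odd, nondecreasing link law, a variational formula gives the halving time up to factors that depend only on the condition number of the costs. On the torus of side $L$ and dimension $d\ge2$, with each link available independently with probability $p<1$, we find a sharp transition at the bond percolation threshold. Below it, the two-power signum dynamics need time $\Theta(L^2\log\frac1\varepsilon)$, as the linear dynamics do, and no tuning improves this order. Above it, they need time $\Theta(L^2+\log\frac1\varepsilon)$. This becomes $\Theta(L^{1+\alpha}+\log\frac1\varepsilon)$ for bounded initial gradient differences, where $\alpha\in(0,1)$ is the smaller power. For critical agent failures on the triangular torus, the asymptotic time per digit of accuracy is $L^{5/48+o(1)}$.
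\end{abstract}

\begin{IEEEkeywords}
Distributed allocation, signum dynamics, link failure, percolation, convergence time
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{E}{conomic} dispatch and CPU scheduling both ask a network of agents to divide a fixed amount of resource at the least total cost. Laplacian-gradient methods move resource along links according to differences of marginal costs, so supply equals demand at all times \cite{xiao,cherukuri}. They are slow on large networks, which motivates the use of signum powers from finite-time and fixed-time control \cite{chen,polyakov}. Doostmohammadian and Aghasi \cite{source} combine a sublinear and a superlinear power. They prove convergence over uniformly-connected networks, show acceleration by simulation on switching random graphs, and name unreliable networks as a further application. Their analysis gives no convergence time. It leaves open whether the nonlinearity still helps when the network is almost never connected.

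The related literature falls into two groups. The first concerns allocation and consensus over unreliable links. Linear methods have known rates on time-varying and random networks \cite{doan,hatano}. For nonlinear allocation, \cite{lossy} uses the bond percolation threshold to choose a window over which the network is connected, as a sufficient condition for convergence; see also \cite{pequito}. The trade-off between speed and residual in discretized signum dynamics is studied in \cite{tradeoff}. Exact averaging within the components of a random subgraph is the block gossip method of \cite{loizou}, whose rate is the spectral gap $\gamma$ used below.

The second group concerns random walks on dynamical percolation. When the links switch slowly, their behavior differs between the subcritical, critical and supercritical phases \cite{pss1,pss2,gu}, and \cite{gu} uses the planar one-arm exponent. Those results are about linear dynamics. Here the switching rate is fixed, the costs need not be quadratic, and the transition is caused by the nonlinearity.

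This work shows that, on lattice networks, the percolation threshold decides whether the dynamics of \cite{source} accelerate. The failures are symmetric and independent between time slots, the dynamics run in continuous time, and the costs are smooth and strongly convex. Under these assumptions we obtain (i) the halving time on every network, for every monotone link law (Theorem~\ref{thm_gen}); (ii) the asymptotic rate of the signum dynamics on every network, in terms of $\gamma$ (Theorem~\ref{thm_rate}); (iii) matching upper and lower bounds on tori, on both sides of the threshold (Theorem~\ref{thm_main}); and (iv) the asymptotic rate at the threshold in the plane (Theorem~\ref{thm_crit}). We know of no earlier matching bounds for signum dynamics under random link failures.

Two ideas are borrowed. Comparing a gradient flow with the Moreau envelope of its energy is classical \cite{brezis}. Extending a function from a percolation cluster to the whole lattice is a standard device in homogenization \cite{armstrong}. We average this extension over the failures, which preserves both powers of the energy exactly.

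\section{Problem Formulation and Preliminaries}
\textbf{Notation:} $\mc G=(\mc V,\mc E)$ is a connected undirected graph with $n\ge2$ nodes, and $\lambda_2$ is its algebraic connectivity. $\|\cdot\|$ is the Euclidean norm. For $y\in\mathbb R^n$ and a link $e=ij$, put $\delta_ey=y_i-y_j$, with an arbitrary orientation. Let $\osc y=\max_iy_i-\min_iy_i$ and $\Var(y)=\min_c\|y-c\mb 1\|^2$. For $\omega\subseteq\mc E$, the components of $(\mc V,\omega)$ are called \emph{clusters}. We write $\mc C(i)$ for the cluster of $i$, and $i\leftrightarrow j$ if $j\in\mc C(i)$. $\Var_\omega(y)$ is the squared distance from $y$ to the vectors that are constant on each cluster.

\textbf{Problem:} The agents solve
\begin{equation}
\min_x\ F(x)=\sum_{i=1}^nf_i(x_i),\quad\text{s.t. }\mb 1^\top x=b,
\end{equation}
where $f_i\in C^2(\mathbb R)$ and $1\le f_i''\le\kappa$. After rescaling, this covers the quadratic costs with smoothed box penalties of \cite{source}. Let $x^*$ be the optimizer, $\Fb=F-F(x^*)$ the residual, and $g=\nabla F(x)$ the vector of \emph{prices}. Strong convexity and smoothness on the constraint set give, for feasible $x$,
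\begin{equation}\label{eq_pl}
\Var(g)/(2\kappa)\le\Fb(x)\le\Var(g)/2 .
\end{equation}
They also give, for $D(x,x')=F(x)-F(x')-\langle g',x-x'\rangle$,
\begin{equation}\label{eq_breg}
D(x,x')\ge\max\Big\{\frac{\|x-x'\|^2}2,\ \frac{\|g-g'\|^2}{2\kappa}\Big\}.
\end{equation}

\textbf{Dynamics:} The sets $\omega_1,\omega_2,\dots\subseteq\mc E$ of working links are independent and identically distributed. During slot $k$, that is, for $k-1\le t<k$,
\begin{equation}\label{eq_dyn}
\dot x_i=-\sum_{j:\,ij\in\omega_k}\phi(g_i-g_j).
\end{equation}
A \emph{link law} $\phi$ is any continuous, odd, nondecreasing function. The linear law is $\phi(u)=\eta u$. The \emph{signum law} of \cite{source} is
\begin{equation}\label{eq_sgn}
\phi(u)=\eta\,\sgn(u)\big(|u|^\alpha+|u|^\beta\big),\quad 0<\alpha<1<\beta,
\end{equation}
with gain $\eta>0$. Put $\Phi(u)=\int_0^u\phi$ and $U_\omega(y)=\sum_{e\in\omega}\Phi(\delta_ey)$. The function $U_\omega$ is even and convex, and \eqref{eq_dyn} reads $\dot x=-\nabla U_{\omega_k}(g)$.

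During a slot, each cluster keeps its total resource, so feasibility holds at all times. The residual does not increase, so solutions exist for all $t\ge0$. They are unique, since monotonicity of $\phi$ and $f_i'$ makes $\sum_i(x_i-\tilde x_i)_+$ nonincreasing along any two solutions. The largest price cannot rise and the smallest cannot fall, so $\osc g$ does not increase either.

\textbf{Convergence time:} For $R\in(0,\infty]$ and integer $t$, let
\[
\rho_R(t)=\sup\ \E\Fb(x(t))\big/\Fb(x(0)),
\]
where the supremum is over feasible $x(0)\ne x^*$ with $\osc g(0)\le R$. Let $T_R(\varepsilon)$ be the least $t$ with $\rho_R(t)\le\varepsilon$.

\section{The Convergence Time over General Networks}
The progress made in a slot is measured by the Moreau envelope
\begin{equation}
M_\omega(\psi)=\min_y\big\{U_\omega(y)+\|y-\psi\|^2\big\}
\end{equation}
and its mean $\Mb=\E M_\omega$. Both are unchanged when a constant is added to $\psi$. Taking $y=\psi$, or $y$ constant on clusters, shows that
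\begin{equation}\label{eq_triv}
M_\omega(\psi)\le\min\{U_\omega(\psi),\Var_\omega(\psi)\}.
\end{equation}

\begin{lem}\label{lem_slot}
Let a slot with link set $\omega$ take $x^-$ to $x^+$, and put $\Delta=F(x^-)-F(x^+)$. For every link law,
\begin{equation}\label{eq_drop}
U_\omega(g^+)\le\Delta,\qquad M_\omega(g^-)\le5\kappa\Delta .
\end{equation}
Moreover, for every point $x^\circ$ with prices $g^\circ$,
\begin{equation}\label{eq_conf}
D(x^+,x^\circ)-D(x^-,x^\circ)\le\tfrac12M_\omega(2g^\circ).
\end{equation}
\end{lem}
\begin{proof}
Write $U=U_\omega$ and $s(t)=\langle\nabla U(g),g\rangle$. Over the slot, $\int s=\Delta$ and $\int\nabla U(g)=x^--x^+$. The energy $U(g)$ is nonincreasing, because its derivative is $-\nabla U^\top\nabla^2F\,\nabla U$. By convexity, for every $z$,
\begin{equation}\label{eq_cvx}
\langle\nabla U(g),z\rangle\le s+U(z)-U(g).
\end{equation}
The choice $z=0$ gives $U(g^+)\le\int U(g)\le\Delta$. For $z=-g^+$ we have $U(z)=U(g^+)\le U(g)$, so integration gives $-\langle g^+,x^--x^+\rangle\le\Delta$. Hence $D(x^-,x^+)\le2\Delta$, and by \eqref{eq_breg},
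\[
\|x^--x^+\|^2\le4\Delta,\qquad\|g^--g^+\|^2\le4\kappa\Delta .
\]
Taking $y=g^+$ in $M_\omega(g^-)$ proves \eqref{eq_drop}.

Next, $\frac{d}{dt}D(x,x^\circ)=-s+\langle\nabla U(g),g^\circ\rangle$. Write $g^\circ=\frac12z+\frac12(2g^\circ-z)$ and apply \eqref{eq_cvx} to the first part. The left side of \eqref{eq_conf} is then at most
\[
-\tfrac12\Delta+\tfrac12U(z)+\sqrt\Delta\,\|2g^\circ-z\|
\le\tfrac12\big(U(z)+\|2g^\circ-z\|^2\big).
\]
Minimizing over $z$ finishes the proof.
\end{proof}

\begin{theorem}\label{thm_gen}
Let $\Lambda_R=\sup\{\Var(\psi)/\Mb(\psi):0<\osc\psi\le R\}$. For every network, every distribution of $\omega$ and every link law,
\[
\frac{\Lambda_R}{64\kappa^2}\le T_R(\tfrac12)\le3\kappa\Lambda_R ,
\]
and $T_R(\varepsilon)\le\lceil\frac52\kappa\Lambda_R\log\frac1\varepsilon\rceil$ for $0<\varepsilon<1$.
\end{theorem}
\begin{proof}
The state at the start of a slot is independent of that slot's links, and it satisfies $\osc g\le R$. By \eqref{eq_drop} and \eqref{eq_pl}, each slot multiplies the expected residual by at most $1-2/(5\kappa\Lambda_R)$. Since $\Lambda_R\ge1$ by \eqref{eq_triv}, both upper bounds follow.

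For the lower bound, fix $\psi$ with $0<\osc\psi\le R$. Each $f_i'$ is an increasing bijection of $\mathbb R$, so some feasible $x^\circ$ has prices $g^\circ=\psi/2+c\mb 1$. Start at $x^\circ$. Summing \eqref{eq_conf} over the slots and using \eqref{eq_breg} gives
\[
\E\|x(t)-x^\circ\|^2\le t\,\Mb(\psi).
\]
By convexity and feasibility,
\[
\Fb(x(t))\ge\Fb(x^\circ)-\Var(g^\circ)^{1/2}\,\|x(t)-x^\circ\| .
\]
If the expected residual has halved at time $t$, these two bounds and \eqref{eq_pl} give $t\Mb(\psi)\ge\Var(g^\circ)/(16\kappa^2)$. The last quantity equals $\Var(\psi)/(64\kappa^2)$.
\end{proof}

The rate near the optimizer depends on the clusters through
\begin{equation}
\gamma=\min_{\Var(\psi)>0}\ \E\Var_\omega(\psi)\big/\Var(\psi).
\end{equation}
This is the spectral gap of the Markov chain that draws $\omega$ and jumps to a uniform node of its current cluster.

\begin{lem}\label{lem_gap}
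We have $\min_{i,j}\P(i\leftrightarrow j)\le\gamma\le\lambda_2\max_i\E|\mc C(i)|^2$.
\end{lem}
\begin{proof}
A cluster $\mc C$ contributes $\frac1{2|\mc C|}\sum_{i,j\in\mc C}(\psi_i-\psi_j)^2$ to $\Var_\omega(\psi)$. Replacing $|\mc C|$ by $n$ gives the first bound. By Cauchy--Schwarz along paths, the contribution is at most $|\mc C|^2$ times the sum of $(\delta_e\psi)^2$ over the working links of $\mc C$. Hence $\E\Var_\omega(\psi)\le\|\delta\psi\|^2\max_i\E|\mc C(i)|^2$, which gives the second bound.
\end{proof}

\begin{theorem}\label{thm_rate}
For the signum law, on any network with $\gamma>0$, there is a constant $C_0$ such that for all $t$ and $R$,
\begin{equation}\label{eq_rate}
(1-\kappa\gamma)_+^{2t}\le\rho_R(t)\le C_0\Big(1-\frac{\gamma}{20\kappa}\Big)^t .
\end{equation}
Here $C_0$ depends only on $n,\gamma,\kappa,\eta,\alpha,\beta$.
\end{theorem}
\begin{proof}
\emph{Lower bound.} Let $H=\nabla^2F(x^*)$ and $\zeta=H^{1/2}(x-x^*)$. Then $\Fb=\frac12\|\zeta\|^2+o(\|\zeta\|^2)$, and feasibility means $\zeta\perp H^{-1/2}\mb 1$. Consider one slot with $\|\zeta^-\|=O(h)$ as $h\to0$. By \eqref{eq_drop}, $|\delta_eg^+|^{1+\alpha}=O(h^2)$ on working links. As $\alpha<1$, the prices $g^+$ are constant on clusters up to $o(h)$. The cluster totals are conserved, so
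\[
\zeta^+=\Pi_\omega\zeta^-+o(h),
\]
where $\Pi_\omega$ is the orthogonal projection onto the span of the vectors $H^{-1/2}\mb 1_{\mc C}$, with $\mc C$ ranging over clusters.

Let $\psi$ attain $\gamma$, shifted by a constant so that $\zeta=H^{-1/2}\psi$ is orthogonal to $H^{-1/2}\mb 1$. Then
\[
\|\zeta\|^2\ge\Var(\psi)/\kappa,\qquad\langle\zeta,(I-\Pi_\omega)\zeta\rangle\le\Var_\omega(\psi).
\]
So the positive semidefinite matrix $\E\Pi_\omega$, which fixes $H^{-1/2}\mb 1$, has a unit eigenvector $\zeta_0\perp H^{-1/2}\mb 1$ with eigenvalue at least $(1-\kappa\gamma)_+$. Start from $\zeta=h\zeta_0$ and let $h\to0$ with $t$ fixed. There are finitely many link sequences, so by Jensen's inequality and independence,
\[
\rho_R(t)\ge\E\|\Pi_{\omega_t}\cdots\Pi_{\omega_1}\zeta_0\|^2\ge\|(\E\Pi_\omega)^t\zeta_0\|^2 .
\]

\emph{Upper bound.} We have $U_\omega(y)\ge\Phi\big(n^{-3/2}\Var_\omega(y)^{1/2}\big)$, and $\Phi(u)/u^2\to\infty$ both as $u\to0$ and as $u\to\infty$. Hence there are $0<a<A$ such that $U_\omega(y)\ge\Var_\omega(y)$ unless $a<\Var_\omega(y)<A$, in which case $U_\omega(y)\ge a$.

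Let $y$ attain $M_\omega(g)$. Either $\|y-g\|^2\ge\Var_\omega(g)/4$ or $\Var_\omega(y)\ge\Var_\omega(g)/4$. Thus $M_\omega(g)\ge\Var_\omega(g)/4$, except in slots where $M_\omega(g)\ge a$ and $\Var_\omega(g)<4A$. Call those slots exceptional.

Let $Z_k=\Var_{\omega_k}(g)/\Var(g)\in[0,1]$ at the start of slot $k$, with $Z_k=1$ if $x=x^*$. Its conditional mean given the past is at least $\gamma$. By \eqref{eq_drop} and \eqref{eq_pl}, a nonexceptional slot multiplies $\Fb$ by at most $1-Z_k/(10\kappa)$. An exceptional slot with $Z_k>\gamma/2$ starts with $\Fb<4A/\gamma$ and lowers $\Fb$ by at least $a/(5\kappa)$. There are therefore at most $N=20\kappa A/(a\gamma)$ such slots in the whole run, and
\[
\Fb(x(t))\le\Big(\frac{10}9\Big)^N\,\Fb(x(0))\prod_{k\le t}\Big(1-\frac{(Z_k-\gamma/2)_+}{10\kappa}\Big).
\]
Each factor has conditional mean at most $1-\gamma/(20\kappa)$.
\end{proof}

\begin{rem}\label{rem_digit}
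If $\kappa\gamma\le\frac12$, then \eqref{eq_rate} gives $T_R(\varepsilon)\ge\log\frac1\varepsilon/(4\kappa\gamma)$. Every limit point of $T_R(\varepsilon)/\log\frac1\varepsilon$ as $\varepsilon\to0$ then lies between $1/(4\kappa\gamma)$ and $20\kappa/\gamma$. These bounds do not involve $\eta$, $\alpha$ or $\beta$.
\end{rem}

\section{The Percolation Threshold}
Now let $\mc G$ be the nearest-neighbor torus $(\mathbb Z/L\mathbb Z)^d$ with $d\ge2$ and $L\ge3$, so that $n=L^d$ and $\lambda_2$ has order $L^{-2}$. Each link works independently with probability $p\in(0,1)$. Let $p_c$ be the bond percolation threshold of $\mathbb Z^d$. For every such $p$, the probability that $\omega$ is connected tends to zero as $L$ grows.

In this section, $c$, $C$ and the constants in $\lesssim$, $\gtrsim$, $\asymp$ depend only on $d,p,\kappa,\eta,\alpha,\beta$. Let $B_s(i)$ be the $\ell^\infty$ ball of radius $s$ about $i$. Call it \emph{good} if its working links form a component that touches all $2d$ faces, called the \emph{crossing component}, and form no other component of $\ell^\infty$ diameter at least $s$. We use three known facts.
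\begin{itemize}
\item[(F1)] For $p<p_c$, the size of the cluster of the origin in $\mathbb Z^d$ has an exponential tail \cite[Ch.~6]{grimmett}.
\item[(F2)] For $p>p_c$, a ball of radius $s$ in $\mathbb Z^d$ is good with probability at least $1-Ce^{-cs}$ \cite{pisztora,penrose}.
\item[(F3)] Write $[z]_r=(n^{-1}\sum|z_\cdot|^r)^{1/r}$ for functions on nodes or links, and $\bar y$ for the mean of $y$. If $1\le q,r<\infty$ and $1/r\ge1/q-1/d$, then $[y-\bar y]_r\le C_{d,q,r}L\,[\delta y]_q$. This is the Sobolev--Poincar\'e inequality on the unit torus, applied to the multilinear interpolant of $y$.
\end{itemize}

\begin{lem}\label{lem_local}
For the signum and linear laws, $\Mb(\psi)\gtrsim\|\delta\psi\|^2$.
\end{lem}
\begin{proof}
Both laws have $\Phi(u)\gtrsim u^2$. For a link $e=ij$,
\[
(\delta_e\psi)^2\le3\big((\delta_ey)^2+(y_i-\psi_i)^2+(y_j-\psi_j)^2\big).
\]
Summing over $e\in\omega$ gives $\sum_{e\in\omega}(\delta_e\psi)^2\lesssim M_\omega(\psi)$. Now take expectations.
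\end{proof}

The next lemma is the main step. Above the threshold, a random slot is as useful as a slot without failures, up to a constant, at every scale and every amplitude.

\begin{lem}\label{lem_hom}
For the signum law and $p>p_c$, we have $\Mb(\psi)\gtrsim M_{\mc E}(\psi)$ for all $\psi$. Consequently, $\P\big(M_\omega(\psi)\ge cM_{\mc E}(\psi)\big)\ge c$.
\end{lem}
\begin{proof}
The second claim follows from the first because $M_\omega\le M_{\mc E}$. For bounded $L$, the first follows from $\P(\omega=\mc E)\gtrsim1$. So assume that $L$ is large, and put $m=\lfloor L/4\rfloor$. By (F2), the event $\Gamma$ that $B_m(i)$ is good for all $i$ has probability at least $\frac12$.

On $\Gamma$, let $r(i)\ge1$ be the least radius such that $B_s(i)$ is good for all $r(i)\le s\le m$. By (F2),
\begin{equation}\label{eq_tail}
\P(\Gamma,\ r(i)>s)\le Ce^{-cs}.
\end{equation}
Choose, by a fixed rule, a node $i^\sharp$ in the crossing component of $B_{r(i)}(i)$. For $r(i)\le s<m$, the crossing component of $B_s(i)$ has diameter $2s\ge s+1$, so it lies in that of $B_{s+1}(i)$.

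Take a link $e=ij$ and put $s=\max\{r(i),r(j)\}$. The crossing component of $B_s(i)$ contains a path across that ball in the direction of $e$. A piece of this path, of diameter at least $2s-1\ge s$, lies in $B_s(j)$ and hence in its crossing component. Thus $i^\sharp$ and $j^\sharp$ are joined by a simple path $\mc P_e$ of working links inside $B_{s+1}(i)$. By \eqref{eq_tail},
\begin{equation}\label{eq_path}
\P(\Gamma,\ e'\in\mc P_e)\le Ce^{-c\dist(e,e')}.
\end{equation}

Let $y^\omega$ attain $M_\omega(\psi)$, and define the deterministic vector
\[
z_i=\E\big[y^\omega_{i^\sharp}\,\big|\,\Gamma\big].
\]
For $q\in\{1+\alpha,1+\beta\}$, summing along $\mc P_e$ and applying H\"older's inequality to each term gives
\[
|\delta_ez|\le2\sum_{e'}\P(\Gamma,e'\in\mc P_e)^{1-\frac1q}
\Big(\E\big[|\delta_{e'}y^\omega|^q\,\mb 1_{e'\in\omega}\big]\Big)^{\frac1q}.
\]
By \eqref{eq_path} and $q>1$, this kernel has bounded row and column sums, so it is bounded on $\ell^q$. Using both values of $q$, we obtain
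\[
U_{\mc E}(z)\lesssim\E U_\omega(y^\omega)\le\Mb(\psi).
\]

It remains to compare $z$ with $\psi$. Split
\[
z_i-\psi_i=\E\big[(y^\omega-\psi)_{i^\sharp}\,\big|\,\Gamma\big]+\E\big[\psi_{i^\sharp}-\psi_i\,\big|\,\Gamma\big].
\]
In absolute value, the first term is at most
\[
2\sum_j\P(\Gamma,\ i^\sharp=j)^{1/2}\big(\E(y^\omega_j-\psi_j)^2\big)^{1/2}.
\]
By \eqref{eq_tail} and the same kernel bound, its squared norm is $\lesssim\E\|y^\omega-\psi\|^2\le\Mb(\psi)$. For the second term, join $i$ to $i^\sharp$ by a path of $\mc G$ inside $B_{r(i)}(i)$. This bounds it by $C\sum_ee^{-c\dist(i,e)}|\delta_e\psi|$. Its squared norm is thus $\lesssim\|\delta\psi\|^2\lesssim\Mb(\psi)$, by Lemma~\ref{lem_local}. Hence $M_{\mc E}(\psi)\le U_{\mc E}(z)+\|z-\psi\|^2\lesssim\Mb(\psi)$.
\end{proof}

\begin{lem}\label{lem_sob}
Consider the signum law. There is $\sigma=\sigma(d,\alpha,\beta)>0$ with the following property. If $v=\Var(\psi)/n>0$, then
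\[
M_{\mc E}(\psi)\gtrsim\frac{\Var(\psi)}{1+w(v)}
\]
holds for $w(v)=L^2\min\{v/L^2,L^2/v\}^\sigma$. If $\osc\psi\le R<\infty$, it also holds for $w(v)=L^{1+\alpha}R^{1-\alpha}(v/R^2)^\sigma$.
\end{lem}
\begin{proof}
Let $y$ attain $M_{\mc E}(\psi)$. If $\|y-\psi\|^2\ge\Var(\psi)/4$, there is nothing to prove. Otherwise $[y-\bar y]_2^2\ge v/4$, and we bound $U_{\mc E}(y)$ from below.

Put $q_0=\max\{1+\alpha,2d/(d+2)\}<2$. Then $\Phi(u)\gtrsim|u|^{q_0}+|u|^{1+\beta}$. Applying (F3) with $r=2$ to both powers gives
\[
U_{\mc E}(y)/n\gtrsim(v/L^2)^{q_0/2}+(v/L^2)^{(1+\beta)/2}.
\]
This proves the first claim for any $\sigma\le\min\{1-q_0/2,(\beta-1)/2\}$.

For the second, truncating $y$ to the range of $\psi$ increases neither term of the envelope. The minimizer is unique, so $\osc y\le R$. Put $q=1+\alpha$ and choose $r\in(q,2]$ with $1/r\ge1/q-1/d$. Then
\[
v/4\le R^{2-r}[y-\bar y]_r^r\lesssim R^{2-r}\big(L[\delta y]_q\big)^r,
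\]
so $U_{\mc E}(y)/n\gtrsim(R/L)^q(v/R^2)^{q/r}$. Since $v\le R^2$, the claim holds for any $\sigma\le1-q/r$.
\end{proof}

\begin{theorem}\label{thm_main}
The following bounds hold uniformly over $L\ge3$, $R\in(0,\infty]$, $\varepsilon\in(0,\frac12]$ and all costs with $1\le f_i''\le\kappa$.
\begin{itemize}
\item[(a)] If $0<p<p_c$, the signum law has
\[
T_R(\varepsilon)\asymp L^2\log\tfrac1\varepsilon .
\]
Moreover, every link law has $T_R(\frac12)\gtrsim L^2$. The constants in these lower bounds depend only on $d,p,\kappa$.
\item[(b)] If $p_c<p<1$, the signum law has
\[
T_R(\varepsilon)\asymp\min\{L^2,\ L^{1+\alpha}R^{1-\alpha}\}+\log\tfrac1\varepsilon .
\]
\item[(c)] The linear law has $T_R(\varepsilon)\asymp L^2\log\frac1\varepsilon$ for all $p\in(0,1)$.
\end{itemize}
\end{theorem}
\begin{proof}
We first note that every link law satisfies
\begin{equation}\label{eq_iso}
T_R(\varepsilon)\gtrsim\log\tfrac1\varepsilon .
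\end{equation}
Start from $x^*$ with a small amount $h$ moved from one agent to another, so that $\Fb\le\kappa h^2$. With probability $(1-p)^{2dt}$, the first agent is isolated for $t$ slots, and then $\Fb\ge h^2/2$. Thus $\rho_R(t)\ge(1-p)^{2dt}/(2\kappa)$. Together with $T_R(\varepsilon)\ge1$, this gives \eqref{eq_iso}.

(a) Lemma~\ref{lem_local} gives $\Lambda_R\lesssim L^2$, so Theorem~\ref{thm_gen} gives the upper bound. For $k<L/2$, the event $|\mc C(i)|\ge k$ has the same probability on the torus as on $\mathbb Z^d$. By (F1), $\E|\mc C(i)|^2$ is therefore bounded in $L$, and Lemma~\ref{lem_gap} gives $\gamma\lesssim L^{-2}$. The lower bound for the signum law follows from Remark~\ref{rem_digit} for large $L$, and from \eqref{eq_iso} for bounded $L$. For a general link law, \eqref{eq_triv} gives $\Lambda_R\ge1/\gamma$, and Theorem~\ref{thm_gen} applies.

(b) Put $R'=\min\{R,L\}$ and $\psi_i=\frac12R'\cos(2\pi i_1/L)$. Then $\Var(\psi)=nR'^2/8$ and $\Mb(\psi)\le U_{\mc E}(\psi)\lesssim n(R'/L)^{1+\alpha}$. Theorem~\ref{thm_gen} gives $T_R(\frac12)\gtrsim L^{1+\alpha}R'^{1-\alpha}$. With \eqref{eq_iso}, this is the lower bound.

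For the upper bound, call slot $k$ successful if $M_{\omega_k}(g)\ge cM_{\mc E}(g)$ for the prices at its start. By Lemma~\ref{lem_hom}, this has conditional probability at least $c$ given the past. Let $w$ be either function in Lemma~\ref{lem_sob}. By \eqref{eq_drop} and \eqref{eq_pl}, a successful slot that starts with $\Fb/n\in(2^{j-1},2^j]$ lowers $\Fb/n$ by $\gtrsim2^j/(1+w(2^j))$. The residual never increases, so at most $C(1+w(2^j))$ successful slots start in this range.

For the first function, $\sum_{j\in\mathbb Z}w(2^j)\lesssim L^2$. For the second, only ranges with $2^j\le R^2$ occur, and their sum is $\lesssim L^{1+\alpha}R^{1-\alpha}$. The interval $[\frac\varepsilon2\Fb(x(0)),\Fb(x(0))]$ corresponds to $O(\log\frac1\varepsilon)$ ranges. Hence the residual falls by the factor $\varepsilon/2$ after at most
\[
N=C\big(\min\{L^2,L^{1+\alpha}R^{1-\alpha}\}+\log\tfrac1\varepsilon\big)
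\]
successful slots. The number of successes in $t$ slots stochastically dominates a binomial variable with parameters $t$ and $c$. By Chernoff's bound, some $t\lesssim N$ gives $N$ successes with probability at least $1-\varepsilon/2$. On the complementary event, the residual is at most its initial value. Thus $\rho_R(t)\le\varepsilon$.

(c) This is the familiar diffusive rate. The upper bound is as in (a). For the lower bound, linearize at $x^*$ as in Theorem~\ref{thm_rate}. The matrix $\Pi_\omega$ is replaced by $e^{-Q}\succeq I-Q$, where $Q=\eta H^{1/2}\mc L_\omega H^{1/2}$ and $\mc L_\omega$ is the Laplacian of $\omega$. Testing with an eigenvector of $\lambda_2$ gives $\rho_R(t)\ge(1-\kappa\eta\lambda_2)_+^{2t}$. Use \eqref{eq_iso} for bounded $L$.
\end{proof}

\begin{rem}
Above the threshold, the costs of network size and of accuracy add. Below it they multiply, however large the gain is. The two powers have separate roles in (b). The sublinear power makes the sum of $w(2^j)$ converge at small residuals, and the superlinear power makes it converge at large ones. The term $\log\frac1\varepsilon$ comes from isolated agents, and by \eqref{eq_iso} no link law removes it.
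\end{rem}

\section{The Critical Planar Network}
We consider two critical models on $(\mathbb Z/L\mathbb Z)^2$. In the first, each link of the square lattice works independently with probability $\frac12$. In the second, the lattice is triangular, each agent is active independently with probability $\frac12$, and a link works when both its ends are active.

In the corresponding infinite lattice, let $\theta(r,s)$ be the probability that a working path joins $B_r(0)$ to the boundary of $B_s(0)$. Put $\theta(s)=\theta(0,s)$. The Russo--Seymour--Welsh (RSW) estimates say that a rectangle of fixed aspect ratio is crossed with probability bounded below. They imply \cite{kesten,nolin} that, for $1\le r\le s$,
\[
\theta(s)\asymp\theta(r)\theta(r,s),\qquad r/s\lesssim\theta(r,s)\lesssim(r/s)^c .
\]
In particular, $\theta(2r)\asymp\theta(r)$ and $r\theta(r)\lesssim s\theta(s)$. In the triangular model, $\theta(s)=s^{-5/48+o(1)}$ \cite{lsw}.

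\begin{theorem}\label{thm_crit}
In both models, $\gamma\asymp\theta(L)$. Hence, for the signum law and $L$ large in terms of $\kappa$, every limit point of $T_R(\varepsilon)/\log\frac1\varepsilon$ as $\varepsilon\to0$ has order $1/\theta(L)$, with constants depending only on $\kappa$. In the triangular model this is $L^{5/48+o(1)}$.
\end{theorem}
\begin{proof}
The chain defining $\gamma$ is symmetric and translation invariant, so its eigenvectors are the characters $\chi$ of the torus. Put $\mc C=\mc C(0)$ and $S_\chi=\sum_{j\in\mc C}|1-\chi(j)|^2$. Then
\[
\gamma=\tfrac12\min_{\chi\ne1}\E\big[S_\chi/|\mc C|\big].
\]
For $\chi(j)=\exp(2\pi\sqrt{-1}\,j_1/L)$, the ratio $S_\chi/|\mc C|$ is $\lesssim(\operatorname{rad}\mc C/L)^2$, where $\operatorname{rad}\mc C$ is the largest distance from $0$ in $\mc C$. Therefore
\[
\gamma\lesssim L^{-2}\sum_{r\le L}r\theta(r)\lesssim\theta(L).
\]

For the lower bound we use two standard estimates. First, $\P(0\leftrightarrow j)\gtrsim\theta(L)^2$ for all $j$. To see this, require for each of $0$ and $j$ a path to distance $L/4$ and a surrounding circuit between radii $L/8$ and $L/4$. Join the circuits by a bounded number of rectangle crossings, and apply the RSW and Harris inequalities. Since $\sum_j|1-\chi(j)|^2=2n$ for $\chi\ne1$, we get $\E S_\chi\gtrsim L^2\theta(L)^2$.

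Second, take three nodes whose closest pair is at distance $r$, with the third node at distance $s\ge r$ from that pair. Count distance zero as one. If the nodes are connected, there are paths across disjoint balls of radii $r/3$, $r/3$ and $s/3$ around them. If $s>6r$, there is also a path across the annulus of radii $2r$ and $s/3$ around one node of the pair. By independence, the probability of connection is
\[
\lesssim\theta(r)^2\,\theta(r,s)\,\theta(s)\lesssim\theta(r)\theta(s)^2 .
\]
There are $O(rs)$ such triples containing $0$, so
\[
\E|\mc C|^2\lesssim\sum_{r\le s\le L}rs\,\theta(r)\theta(s)^2\lesssim\sum_{s\le L}\big(s\theta(s)\big)^3\lesssim L^4\theta(L)^3 .
\]
Finally, $S_\chi\le4|\mc C|$, and Cauchy--Schwarz gives
\[
\E\big[S_\chi/|\mc C|\big]\ge\frac{(\E S_\chi)^2}{4\,\E|\mc C|^2}\gtrsim\theta(L).
\]
The remaining claims follow from Remark~\ref{rem_digit}.
\end{proof}

\section{Conclusions}
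On tori with independent symmetric link failures, the continuous-time signum dynamics converge for every positive link availability. They improve on the order of the linear convergence time above the percolation threshold, and they do not below it. The asymptotic time per digit has order $L^2$ below the threshold and order one above it. At the threshold in the plane it is the reciprocal of the one-arm probability.

All bounds concern the expected residual from the worst initial state, and they do not cover the discretized iteration. At the threshold we have determined only the asymptotic rate in two planar models. The critical transient at a fixed gain remains open, and Theorem~\ref{thm_gen} reduces its halving time to estimating $\Mb$. Failures that are correlated between slots are another direction for future work.

\end{document}
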